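\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hyp}[1]{$(\mathcal{H}.#1)$}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Adapted controllability of neutral equations driven by fBm]
{An Integral Test for the Adapted Controllability of Time-dependent Neutral Equations with Additive Fractional Noise, $H>1/2$}
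\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study non-autonomous neutral evolution equations in a Hilbert space, with variable delays, globally Lipschitz coefficients and an additive fractional Brownian noise of Hurst parameter $H\in(\frac12,1)$. The neutral term takes its values in the domain of the generators, and has to be a contraction only where its delay is close to zero. Let $\kappa(h)$ be the cost of null controllability of the deterministic linear part on $[T-h,T]$. We prove that the equation can be steered to zero by an adapted square integrable control, for every bounded noise coefficient, if and only if $\int_0^Th^{2H-1}\kappa(h)^2dh<\infty$. When the integral converges, the reachable deterministic targets are exactly those of the deterministic linear system, however large the Lipschitz constant of the drift. When it diverges, there is one noise coefficient for which each deterministic target is hit with probability zero, whatever the nonlinear terms and the adapted control. We compute the resulting thresholds for a heat equation and a transport equation.
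\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Controllability. Adapted controls. Neutral equations with delays. Evolution family. Fractional Brownian motion.

\section{Introduction}

A system is controllable when its state can be brought to a prescribed value at a prescribed time. For a semilinear evolution equation, this is usually proved by inverting the control-to-state operator $W$ of the linear part and then solving a fixed point problem. The method has two drawbacks. It requires the nonlinear terms to be small compared with the inverse of $W$. Moreover, in the presence of noise it produces a control which depends on the future of the noise, and which therefore cannot be implemented.

Fractional Brownian motion (fBm) with Hurst parameter $H>\frac12$ is the basic model of a noise with long memory, and neutral equations model memory in the dynamics itself. The two are combined in the system
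\begin{equation}\label{eq1}
\left\{
\begin{aligned}
&d[x(t)+g(t,x(t-r(t)))]=[A(t)x(t)+f(t,x(t-\rho(t)))+Bu(t)]\,dt\\
&\hspace{5.2cm}+\sigma(t)\,dB^H(t),\qquad 0\le t\le T,\\
&x(t)=\varphi(t),\qquad -\tau\le t\le0 .
\end{aligned}
\right.
\end{equation}
The state $x$, the control $u$ and the fBm $B^H$ take their values in real separable Hilbert spaces $X$, $V$ and $Y$. The operator $B:V\to X$ is bounded, the operators $A(t)$ generate an evolution family $U(t,s)$, and the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous. Throughout the paper $\frac12<H<1$.

Boufoussi, Hajji and Lakhel \cite{BHL} solved \eqref{eq1} without control. The main theorem of Lakhel \cite{L1}, which is our starting point, asserts that \eqref{eq1} is exactly controllable when $W$ is onto, under Lipschitz and stability assumptions and with a small neutral term. Impulsive, integro-differential and infinite delay variants are studied in \cite{Ah,L2,L3}. Boufoussi and Mouchtabih \cite{BM} treat an integro-differential equation with $H<\frac12$, under a smallness condition which links the Lipschitz constants to $\|W^{-1}\|$. In both \cite{L1} and \cite{BM} the control uses the noise on the whole interval $[0,T]$. Two further difficulties arise in \cite{L1}. The contraction is obtained only on a short interval, while the control depends on the whole trajectory, and Example \ref{ex1} below shows that the statement is false without an additional hypothesis. Also, $W$ is never onto for a compact evolution family in infinite dimension \cite{Tr,POP}, so the heat equation is not covered.

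Adapted controls have been studied mainly for Brownian noise; see L\"u, Yong and Zhang \cite{LYZ} and Wang, Yang, Yong and Yu \cite{WYYY}. Recently L\"u and Wang \cite{LW} converted anticipating controls into adapted ones, by means of a second control acting in the diffusion term through a right invertible operator. No such control is available in \eqref{eq1}. The result closest to ours is due to Biagini and \v{Z}itkovi\'c \cite{BZ}. In a filtration whose martingales are continuous, they show that a real integrable random variable $\xi$ is the time integral of an adapted square integrable process if and only if $\E\int_0^T(T-t)^{-1}d\langle M^\xi\rangle_t<\infty$, where $M^\xi_t=\E[\xi|\F_t]$. This settles the scalar equation $dx=u\,dt+d\beta^H$.

In this paper we find the exact condition for \eqref{eq1}. Let $\kappa(h)$ be the cost of steering $x'=A(t)x+Bu$ to zero during $[T-h,T]$. The condition is
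\begin{equation}\label{C}
\int_0^Th^{2H-1}\kappa(h)^2\,dh<\infty. \tag{C}
\end{equation}
Under the regularity and Lipschitz hypotheses \Hyp1--\Hyp4 of Section 3, Theorem \ref{main} gives the following alternative.
\begin{itemize}
\item If \eqref{C} holds, the deterministic targets which adapted controls can reach are exactly the elements of the range of $W$. This range contains the domain of $A(t)$. If $W$ is onto, we obtain the conclusion of \cite{L1} with adapted controls. No smallness of $f$ is needed, and none of $g$ when $r$ has no zero. Neither exponential stability nor invertibility of $A(t)$ is assumed.
\item If \eqref{C} fails, there is a bounded $\sigma$ such that $\PP(x(T)=x_1)=0$ for all $f$ and $g$, all adapted controls of finite energy and all $x_1\in X$.
\end{itemize}
Thus \eqref{C} is necessary and sufficient for the class of all bounded noise coefficients, which is the class considered in \cite{L1}. It need not be necessary for one particular $\sigma$, such as $\sigma=0$. We are not aware of an earlier criterion of this kind for evolution equations, even when $f=g=0$. For anticipating controls we add a sufficient condition, again without smallness of $f$, whose exponent is optimal (Proposition \ref{antic}).

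The control is built on a geometric partition of $[0,T]$, an idea taken from Lebeau and Robbiano \cite{LR} and from the source term method of Liu, Takahashi and Tucsnak \cite{LTT}. The fixed point argument uses Bielecki's exponentially weighted norms. The negative part rests on Bessel's inequality for products of Gaussian increments, and on a Gronwall argument which shows that the nonlinear terms cannot help the control.

Section 2 contains the lemmas on evolution families and on fBm. The main theorem and its consequences are proved in Section 3. Section 4 is devoted to three examples.

\section{Preliminaries}

The letters $c,C$ denote positive constants, and $\|\cdot\|_2$ is the mean square norm of a random variable with values in a Hilbert space. For $j\ge0$ we put
\[
h_j=2^{-j}T,\qquad t_j=T-h_j,\qquad I_j=[t_j,t_{j+1}),
\]
so that $I_j$ has length $h_{j+1}$.

\subsection{Evolution families}

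\begin{definition}
An \emph{evolution family} is a family of operators $U(t,s)\in\mathcal L(X)$, strongly continuous on $\{0\le s\le t\le T\}$, such that $U(s,s)=I$ and $U(t,s)U(s,s')=U(t,s')$ for $s'\le s\le t$.
\end{definition}

By uniform boundedness, $M=\sup\|U(t,s)\|$ is finite. Let $\cE=L^2(0,T;V)$, and let $\cE_a$ be the subspace of functions vanishing on $(0,a)$. We write
\[
W_tu=\int_0^tU(t,s)Bu(s)\,ds,\qquad W=W_T,\qquad \cR=W(\cE).
\]
Then $\|W_t\|\le M\|B\|\sqrt T$, and $W_t$ vanishes on $\cE_a$ when $t\le a$.

\begin{definition}
For $0<h\le T$, the \emph{cost} $\kappa(h)$ is the smallest constant such that
\begin{equation}\label{obs}
\|U(T,T-h)^*y\|^2\le\kappa(h)^2\int_{T-h}^T\|B^*U(T,s)^*y\|^2ds\qquad\text{for all }y\in X .
\end{equation}
We put $\kappa(h)=\infty$ if there is no such constant.
\end{definition}

Douglas' lemma \cite{Do} states that bounded operators between Hilbert spaces which satisfy $\|S_1^*y\|\le k\|S_2^*y\|$ for all $y$ admit a factorization $S_1=S_2N$ with $\|N\|\le k$. Hence, if $\kappa(h)<\infty$, there is $N\in\mathcal L(X,\cE_{T-h})$ with $WN=U(T,T-h)$ and $\|N\|\le\kappa(h)$.

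The function $\kappa$ is lower semicontinuous, because the left side of \eqref{obs} is lower semicontinuous in $h$ and the integral is continuous. So the integral in \eqref{C} is well defined. The evolution property gives
\begin{equation}\label{mono}
\|U(T,s')^*y\|\le M\|U(T,s)^*y\|\qquad(s'\le s).
\end{equation}
Therefore $\kappa(h')\le M\kappa(h)$ for $h\le h'$, and \eqref{C} is equivalent to
\begin{equation}\label{series}
\sum_{j\ge0}h_j^{2H}\kappa(h_j)^2<\infty .
\end{equation}

\begin{lemma}\label{lemN}
Assume \eqref{C}, and put $\bar N(s)=M\kappa(h_{j+1})$ for $s\in I_j$. Then $\bar N\in L^1(0,T)$, and there is a strongly measurable family $N(s)\in\mathcal L(X,\cE)$, $0\le s<T$, such that
\[
WN(s)=U(T,s),\qquad\|N(s)\|\le\bar N(s),\qquad N(s)X\subset\cE_{t_{j+1}}\subset\cE_s\quad(s\in I_j).
\]
\end{lemma}

\begin{proof}
Let $N_j$ be the operator given by Douglas' lemma for $h=h_j$, and set $N(s)=N_{j+1}U(t_{j+1},s)$ on $I_j$. The three properties are immediate. The series $\sum h_j\kappa(h_j)$ converges by \eqref{series} and the Cauchy--Schwarz inequality, since $\sum h_j^{2-2H}<\infty$.
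\end{proof}

When \eqref{C} fails, we shall treat the nonlinear drift as a second control. This leads to the seminorms $O_h$ defined by
\[
O_h(y)^2=\int_{T-h}^T\Big(\|B^*U(T,s)^*y\|^2+(T-s)^{2H-1}\|U(T,s)^*y\|^2\Big)ds .
\]
The next lemma shows that the added term does not restore convergence.

\begin{lemma}\label{lemy}
If \eqref{C} fails, there are $y_j\in X$ such that
\[
O_{h_j}(y_j)\le1\quad\text{for all }j,\qquad\sum_{j\ge0}h_j^{2H}\|U(T,t_j)^*y_j\|^2=\infty .
\]
\end{lemma}

\begin{proof}
Let $\tilde\kappa(h)$ be the best constant in $\|U(T,T-h)^*y\|\le\tilde\kappa(h)O_h(y)$. By \eqref{mono}, we have $\tilde\kappa(h)\le M\sqrt{2H}\,h^{-H}<\infty$, and $\tilde\kappa(h')\le M\tilde\kappa(h)$ for $h\le h'$. It suffices to prove that $\sum h_j^{2H}\tilde\kappa(h_j)^2=\infty$.

Suppose that this series converges. Put $k(h)=M\tilde\kappa(h_{i+1})$ for $h_{i+1}<h\le h_i$. Then $\tilde\kappa\le k$ and $C_0=\int_0^Th^{2H-1}k(h)^2dh<\infty$. Fix $j$ and $y$, and for $0\le h\le h_j$ let
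\[
\Phi(h)=\int_{t_j}^T\|B^*U(T,s)^*y\|^2ds+\int_0^ht^{2H-1}\|U(T,T-t)^*y\|^2dt .
\]
Since $O_h(y)^2\le\Phi(h)$, we have $\Phi'(h)\le h^{2H-1}k(h)^2\Phi(h)$ almost everywhere. Gronwall's lemma gives $\Phi(h_j)\le e^{C_0}\Phi(0)$, and so
\[
\|U(T,t_j)^*y\|^2\le e^{C_0}\tilde\kappa(h_j)^2\int_{t_j}^T\|B^*U(T,s)^*y\|^2ds .
\]
Thus $\kappa(h_j)^2\le e^{C_0}\tilde\kappa(h_j)^2$ for all $j$. This implies \eqref{series}, a contradiction.
\end{proof}

\subsection{Fractional Brownian motion}

The facts on Wiener integrals recalled here can be found in \cite[Chapter 5]{Nu}. Let $(\Omega,\F,(\F_t),\PP)$ be a filtered probability space satisfying the usual conditions. Let $(w_n)$ be a finite or infinite sequence of independent adapted Brownian motions, whose increments after time $t$ are jointly independent of $\F_t$. Independent fBms are given by
\[
\beta_n^H(t)=\int_0^tK_H(t,s)\,dw_n(s),\qquad
K_H(t,s)=c_H\int_s^t\Big(\frac\theta s\Big)^{H-\frac12}(\theta-s)^{H-\frac32}d\theta,
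\]
where $c_H>0$ is a normalizing constant. For example, $(\F_t)$ may be the augmented filtration generated by the $\beta_n^H$ and by an independent initial datum.

Let $(e_n)$ be an orthonormal basis of $Y$, and let $\lambda_n\ge0$ satisfy $\sum\lambda_n<\infty$ and $\lambda_1>0$. We set $B^H=\sum_n\sqrt{\lambda_n}\,\beta^H_ne_n$. For operators from $Y$ into a separable Hilbert space we write $\langle\phi,\psi\rangle_{\mathcal L_2^0}=\sum_n\lambda_n\langle\phi e_n,\psi e_n\rangle$, and $\mathcal L_2^0$ is the corresponding Hilbert space. For bounded measurable $\phi,\psi:[0,T]\to\mathcal L_2^0$, the Wiener integral $\int\phi\,dB^H=\sum_n\sqrt{\lambda_n}\int\phi e_n\,d\beta_n^H$ satisfies
\begin{equation}\label{cov}
\E\Big\langle\int_0^T\!\phi\,dB^H,\int_0^T\!\psi\,dB^H\Big\rangle
=H(2H-1)\int_0^T\!\!\int_0^T\langle\phi(s),\psi(t)\rangle_{\mathcal L_2^0}|t-s|^{2H-2}ds\,dt .
\end{equation}
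For a bounded measurable real function $\phi$,
\begin{equation}\label{transfer}
\int_0^T\phi\,d\beta^H_n=\int_0^T\Big(\int_s^T\phi(t)\,\partial_tK_H(t,s)\,dt\Big)dw_n(s).
\end{equation}
Given a bounded measurable $\sigma:[0,T]\to\mathcal L_2^0(Y,X)$, we put
\[
Z(t)=\int_0^tU(t,s)\sigma(s)\,dB^H(s).
\]
This process is adapted. It is continuous in mean square, by \eqref{cov} and dominated convergence.

For a fixed index $n$, consider the standard Gaussian variables
\[
\eta_j=h_{j+1}^{-1/2}\big(w_n(t_{j+1})-w_n(t_j)\big).
\]
We have $\partial_tK_H(t,s)\ge c_H(t-s)^{H-3/2}$. So, if $\phi\ge\one_{I_j}$ on $[t_j,T]$, then \eqref{transfer} gives
\begin{equation}\label{innov}
\E\Big[\eta_j\int_0^T\phi\,d\beta_n^H\Big]\ge\frac{c_H}{\sqrt{h_{j+1}}}\int_{I_j}\int_s^{t_{j+1}}(t-s)^{H-\frac32}dt\,ds=\frac{c_H}{H^2-\frac14}\,h_{j+1}^H .
\end{equation}

\begin{definition}
A control $u\in L^2(\Omega;\cE)$ is \emph{admissible} if $\one_{[0,t]}u$ is $\F_t$-measurable for every $t$. The admissible controls form a closed subspace $\Uad$ of $L^2(\Omega;\cE)$.
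\end{definition}

In particular, a square integrable $\F_a$-measurable random element of $\cE_a$ is admissible. The two lemmas below are the probabilistic part of the main theorem. The first shows that, under \eqref{C}, an admissible control can reproduce the effect of the noise.

\begin{lemma}\label{lemnoise}
Assume \eqref{C}. For every bounded measurable $\sigma$ there is $u_\sigma\in\Uad$ such that $Wu_\sigma=Z(T)$.
\end{lemma}

\begin{proof}
Let $\Theta_j=\int_{I_j}N(s)\sigma(s)\,dB^H(s)$. This is an $\F_{t_{j+1}}$-measurable element of $\cE_{t_{j+1}}$, so $\Theta_j\in\Uad$. By \eqref{cov},
\[
|\E\langle\Theta_j,\Theta_k\rangle|\le C\kappa(h_{j+1})\kappa(h_{k+1})\Gamma_{jk},\qquad
\Gamma_{jk}=H(2H-1)\int_{I_j}\!\int_{I_k}|t-s|^{2H-2}ds\,dt .
\]
Since $\Gamma_{jk}$ is the covariance of two increments of fBm, $\Gamma_{jk}\le h_{j+1}^Hh_{k+1}^H$. If $k\ge j+2$, the two intervals are at distance at least $h_{j+2}$, so $\Gamma_{jk}\le h_{j+1}h_{k+1}h_{j+2}^{2H-2}$. Together these bounds give
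\[
\Gamma_{jk}\le2\,h_{j+1}^Hh_{k+1}^H\,2^{-(1-H)|j-k|}\qquad\text{for all }j,k .
\]
With $a_j=h_{j+1}^H\kappa(h_{j+1})$ and $2a_ja_k\le a_j^2+a_k^2$, we obtain
\[
\Big\|\sum_{j=l}^{l'}\Theta_j\Big\|_2^2\le C\sum_{j,k=l}^{l'}a_ja_k2^{-(1-H)|j-k|}\le C\sum_{j=l}^{l'}a_j^2 .
\]
By \eqref{series}, the series $u_\sigma=\sum_j\Theta_j$ converges in $\Uad$. Finally $W\Theta_j=\int_{I_j}U(T,s)\sigma(s)\,dB^H(s)$, and these terms add up to $Z(T)$.
\end{proof}

The second lemma gives a condition under which this is impossible, even on an event of small probability and with the help of a drift.

\begin{lemma}\label{lemzero}
Let $\sigma$ be bounded and measurable. Suppose that, for some index $n$ and some $y_j\in X$ with $O_{h_j}(y_j)\le1$, the numbers
\[
c_j=\E\big[\eta_j\langle Z(T),y_j\rangle\big]
\]
satisfy $\sum c_j^2=\infty$. Let $u\in\Uad$, let $F$ be a measurable adapted $X$-valued process with $\sup_s\|F(s)\|_2<\infty$, and let $\vartheta$ be $X$-valued and $\F_a$-measurable for some $a<T$. Then
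\begin{equation}\label{null}
\PP\Big(Wu+\int_0^TU(T,s)F(s)\,ds+Z(T)=\vartheta\Big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal V=L^2(0,T;V\times X)$, and define
\begin{align*}
v(s)&=\big(u(s),(T-s)^{\frac12-H}F(s)\big),\\
\psi_j(s)&=\one_{[t_j,T]}(s)\big(B^*U(T,s)^*y_j,(T-s)^{H-\frac12}U(T,s)^*y_j\big).
\end{align*}
Then $\|\psi_j\|_{\mathcal V}\le1$, and $v\in L^2(\Omega;\mathcal V)$ because $H<1$. Suppose that \eqref{null} is false. For $\Lambda$ large enough, the intersection $\Omega_0$ of the event in \eqref{null} with $\{\|v\|_{\mathcal V}\le\Lambda\}$ has probability $p>0$. From now on we consider only indices $j$ with $t_j\ge a$.

By \eqref{transfer}, $\langle Z(T),y_j\rangle$ is a sum of integrals of deterministic functions against the Brownian motions. Let $G_j$ be the part of this sum which comes from $(t_j,T]$. It is a centered Gaussian variable independent of $\F_{t_j}$, and $\E[\eta_jG_j]=c_j$. The variable
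\[
\pi_j=\langle Z(T),y_j\rangle-G_j+\Big\langle\int_0^{t_j}U(T,s)\big(Bu(s)+F(s)\big)ds-\vartheta,\,y_j\Big\rangle
\]
is $\F_{t_j}$-measurable. Taking the scalar product of the equality in \eqref{null} with $y_j$, we find
\begin{equation}\label{onE}
\pi_j+G_j=-\langle v,\psi_j\rangle_{\mathcal V}\qquad\text{on }\Omega_0 .
\end{equation}

In particular $|\pi_j+G_j|\le\Lambda$ on $\Omega_0$. If $G_j\ne0$, conditioning on $\F_{t_j}$ and bounding the Gaussian density gives $p\le2\Lambda/(\sqrt{2\pi}\|G_j\|_2)$. Hence $\|G_j\|_2\le\Lambda/p$ in all cases. By Chebyshev's inequality there is $\Lambda'$, independent of $j$, with $\PP(|G_j|>\Lambda')\le p/2$. Let $\nu_j$ be the indicator of the event $\{|\pi_j|\le\Lambda+\Lambda'\}\in\F_{t_j}$. It equals $1$ on $\Omega_0\cap\{|G_j|\le\Lambda'\}$, so $\E[\nu_j\one_{\Omega_0}]\ge p/2$.

Put $\chi_j=\eta_jG_j-c_j$. We multiply \eqref{onE} by $\nu_j\eta_j\one_{\Omega_0}$ and take expectations. This gives
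\begin{equation}\label{three}
\frac p2|c_j|\le\big|\E[\one_{\Omega_0}\,\nu_j\chi_j]\big|+\big|\E[\one_{\Omega_0}\,\nu_j\pi_j\eta_j]\big|+\big\|\E[\one_{\Omega_0}v\,\nu_j\eta_j]\big\|_{\mathcal V}.
\end{equation}

We claim that each of the sequences $(\nu_j\eta_j)$, $(\nu_j\pi_j\eta_j)$ and $(\nu_j\chi_j)$ is bounded and orthogonal in $L^2(\Omega)$. The first two are martingale differences, with norms at most $1$ and $\Lambda+\Lambda'$. For the third, $\E\chi_j^2=\|G_j\|_2^2+c_j^2\le2\Lambda^2/p^2$. Let $j<k$, and let $G'$ be the part of $G_j$ which comes from $(t_k,T]$. Then $\nu_j\nu_k\chi_j=\theta_1+\theta_2G'$, where $\theta_1$ and $\theta_2$ are $\F_{t_k}$-measurable. The vector $(\eta_k,G_k,G')$ is centered Gaussian and independent of $\F_{t_k}$. We have $\E\chi_k=0$, and $\E[G'\chi_k]=0$ because moments of odd order vanish. Hence $\E[\nu_j\chi_j\nu_k\chi_k]=0$, which proves the claim.

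By Bessel's inequality, applied to $\one_{\Omega_0}$ and to each coordinate of $\one_{\Omega_0}v$, the three terms on the right of \eqref{three} are square summable in $j$. So $\sum c_j^2<\infty$, a contradiction.
\end{proof}

\section{Controllability Result}

For a process $x$ on $[-\tau,T]$ we use the notation
\[
z_0=\varphi(0)+g(0,\varphi(-r(0))),\qquad
F_x(s)=f(s,x(s-\rho(s)))-A(s)g(s,x(s-r(s))).
\]

\begin{definition}
Let $u\in L^2(\Omega;\cE)$. A \emph{mild solution} of \eqref{eq1} is a process $x\in\mathcal C([-\tau,T],L^2(\Omega;X))$ which equals $\varphi$ on $[-\tau,0]$ and satisfies, for each $t\in[0,T]$, almost surely,
\begin{equation}\label{mild}
x(t)=U(t,0)z_0-g(t,x(t-r(t)))+\int_0^tU(t,s)F_x(s)\,ds+W_tu+Z(t).
\end{equation}
\end{definition}

\begin{definition}
A target $\xi\in L^2(\Omega,\F_T;X)$ is \emph{reachable} if there is $u\in\Uad$ whose mild solution satisfies $x(T)=\xi$ almost surely. The system \eqref{eq1} is \emph{null controllable} if $0$ is reachable, and \emph{exactly controllable} if every $x_1\in X$ is reachable.
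\end{definition}

Our hypotheses are the following.

\begin{itemize}
\item[\Hyp1] $U$ is an evolution family. The operators $A(t)$ are closed and have a common dense domain $D$. For $z\in D$, the function $A(\cdot)z$ is bounded and measurable, and
\[
U(T,s)z=z+\int_s^TU(T,t)A(t)z\,dt,\qquad0\le s\le T .
\]
\item[\Hyp2] The map $g:[0,T]\times X\to X$ is continuous and takes its values in $D$. Each of $f(t,z)$, $g(t,z)$ and $A(t)g(t,z)$ is measurable in $t$, bounded at $z=0$, and Lipschitz in $z$ with a constant $L$ independent of $t$.
\item[\Hyp3] There are $\delta>0$ and $q\in[0,1)$ such that $g(t,\cdot)$ is $q$-Lipschitz whenever $r(t)<\delta$.
\item[\Hyp4] The map $\sigma:[0,T]\to\mathcal L_2^0(Y,X)$ is bounded and measurable, and $\varphi\in\mathcal C([-\tau,0],L^2(\Omega,\F_0;X))$.
\end{itemize}

The identity in \Hyp1 is the integrated form of $\partial_sU(T,s)z=-U(T,s)A(s)z$; see \cite[Chapter 5]{Pa} for the parabolic and hyperbolic cases. The constant $L$ is arbitrary. Hypothesis \Hyp3 is void if $r$ has no zero, and the assumptions of \cite{L1} imply it with $q<1/\sqrt6$. The value $q=1$ cannot be allowed: for $X=\R$, $r=0$ and $g(t,z)=-z$, the left side of \eqref{eq1} vanishes.

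Define $J:X\to X$ by
\[
Jz=z\quad\text{if }r(T)>0,\qquad Jz=z+g(T,z)\quad\text{if }r(T)=0 .
\]
By \Hyp3, this map is injective. We can now state the main theorem.

\begin{theorem}\label{main}
Under \Hyp1--\Hyp4, equation \eqref{eq1} has a unique mild solution $x^u$ for every $u\in L^2(\Omega;\cE)$, and $x^u$ is adapted if $u\in\Uad$. Moreover, the following alternative holds.
\begin{itemize}
\item[(a)] Suppose that \eqref{C} holds. Then $\xi\in L^2(\Omega,\F_T;X)$ is reachable if and only if $J\xi\in W(\Uad)$. The set of reachable deterministic targets is $\cR$, and $D\subset\cR$. If $W$ is onto, every $\xi\in L^2(\Omega,\F_a;X)$ with $a<T$ is reachable.
\item[(b)] Suppose that \eqref{C} fails. Then there is a bounded measurable $\sigma$, which does not depend on $f,g,r,\rho,\varphi$, such that
\[
\PP\big(x^u(T)=\xi\big)=0
\]
for every $u\in\Uad$ and every $\xi$ which is $\F_a$-measurable for some $a<T$.
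\end{itemize}
\end{theorem}

\begin{proof}
Let $S$ be the set of $x\in\mathcal C([-\tau,T],L^2(\Omega;X))$ which equal $\varphi$ on $[-\tau,0]$, and let $S_{ad}$ be the closed subset of adapted processes. For each $\alpha\ge0$, both sets are complete for the distance
\[
|x-x'|_\alpha=\sup_{0\le t\le T}e^{-\alpha t}\|x(t)-x'(t)\|_2 .
\]
For $x\in S$, let $\Psi_u(x)$ be equal to $\varphi$ on $[-\tau,0]$ and to the right side of \eqref{mild} on $[0,T]$. The two definitions agree at $t=0$. The proof has five steps.

\medskip
\noindent\textbf{Step 1: Existence and uniqueness.}
By \Hyp2, $F_x$ is a bounded measurable function from $[0,T]$ into $L^2(\Omega;X)$, and we take a jointly measurable version of it. The term $g(t,x(t-r(t)))$ is continuous in mean square, because $g$ is continuous and uniformly Lipschitz in its second variable. The other terms of \eqref{mild} are continuous in mean square by dominated convergence. So $\Psi_u$ maps $S$ into $S$. It maps $S_{ad}$ into $S_{ad}$ when $u\in\Uad$.

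For $x,x'\in S$ we have
\begin{equation}\label{lipF}
\|F_x(s)-F_{x'}(s)\|_2\le2Le^{\alpha s}|x-x'|_\alpha .
\end{equation}
In the neutral term we distinguish the cases $r(t)<\delta$ and $r(t)\ge\delta$. For $\alpha>0$ this gives
\begin{equation}\label{contr}
|\Psi_u(x)-\Psi_u(x')|_\alpha\le\Big(\max\{q,Le^{-\alpha\delta}\}+\frac{2LM}\alpha\Big)|x-x'|_\alpha .
\end{equation}
The factor tends to $q<1$ as $\alpha\to\infty$, and Banach's theorem proves the first assertion.

\medskip
\noindent\textbf{Step 2: A feedback which compensates the perturbations.}
In Steps 2 to 4 we assume \eqref{C}. Give $D$ the norm $\|z\|+\|A(T)z\|$. By the closed graph theorem and uniform boundedness, $\sup_t\|A(t)\|_{\mathcal L(D,X)}<\infty$. For $0\le a<T$ and $z\in D$, put
\[
P_az=N(a)z-\int_a^TN(t)A(t)z\,dt .
\]
Lemma \ref{lemN} and \Hyp1 show that
\begin{equation}\label{P}
P_a\in\mathcal L(D,\cE_a),\qquad WP_az=z .
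\end{equation}
In particular $D\subset\cR$.

If $r(T)>0$, fix $b$ with $\max\{0,T-r(T)\}<b<T$ and set $\mathcal G(x)=P_b\,g(T,x(T-r(T)))$. If $r(T)=0$, set $\mathcal G(x)=0$. With $u_\sigma$ from Lemma \ref{lemnoise}, define for $x\in S_{ad}$
\[
\cK(x)=N(0)z_0+u_\sigma+\int_0^TN(s)F_x(s)\,ds-\mathcal G(x).
\]
For each $s$, the variable $N(s)F_x(s)$ is $\F_s$-measurable with values in $\cE_s$, so it is admissible. The integral converges in $\Uad$ because $\bar N\in L^1(0,T)$. The map $g(T,\cdot):X\to D$ is $2L$-Lipschitz, so $\mathcal G(x)$ is admissible as well. Thus $\cK(x)\in\Uad$.

Applying $W$ to each term, we get
\[
W\cK(x)=U(T,0)z_0+Z(T)+\int_0^TU(T,s)F_x(s)\,ds-\one_{\{r(T)>0\}}\,g(T,x(T-r(T))).
\]
Comparison with \eqref{mild} at $t=T$ yields
\begin{equation}\label{conj}
Jx^u(T)=W\big(u+\cK(x^u)\big)\qquad\text{for all }u\in\Uad .
\end{equation}

\medskip
\noindent\textbf{Step 3: The closed loop.}
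We show that for every $v\in\Uad$ there is $u\in\Uad$ with $u+\cK(x^u)=v$. It suffices to find a fixed point $x\in S_{ad}$ of the map $x\mapsto\Psi_{v-\cK(x)}(x)$, and then to take $u=v-\cK(x)$.

Compared with \eqref{contr}, there is one more term to estimate, namely $W_t(\cK(x)-\cK(x'))$. We have $W_tN(s)=0$ for $s\ge t$, and $W_tP_b=0$ for $t\le b$. Hence \eqref{lipF} gives
\[
e^{-\alpha t}\|W_t(\cK(x)-\cK(x'))\|_2\le C\Big(\int_0^te^{-\alpha(t-s)}\bar N(s)\,ds+e^{-\alpha(b-T+r(T))}\Big)|x-x'|_\alpha .
\]
Here $C$ does not depend on $\alpha$ or $t$, and the last exponential is absent when $r(T)=0$. For every $\varepsilon>0$, the integral is at most
\[
e^{-\alpha\varepsilon}\|\bar N\|_{L^1}+\sup_{|I|\le\varepsilon}\int_I\bar N(s)\,ds,
\]
where $I$ runs over the subintervals of $[0,T]$. It therefore tends to $0$ as $\alpha\to\infty$, uniformly in $t$. So the map is a contraction of $S_{ad}$ for large $\alpha$, and it has a fixed point.

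\medskip
\noindent\textbf{Step 4: Proof of (a).}
If $\xi$ is reachable, then $J\xi\in W(\Uad)$ by \eqref{conj}. Conversely, let $J\xi=Wv$ with $v\in\Uad$, and take $u$ from Step 3. Then $Jx^u(T)=J\xi$ by \eqref{conj}, and $x^u(T)=\xi$ because $J$ is injective.

Let $x_1\in X$. If $Jx_1=Wv$ with $v\in\Uad$, then $Jx_1=W(\E v)\in\cR$. Since deterministic controls are admissible, $x_1$ is reachable if and only if $Jx_1\in\cR$. As $Jx_1-x_1\in D\subset\cR$, this is equivalent to $x_1\in\cR$.

Finally, if $W$ is onto, it has a bounded right inverse $R$. The operator
\begin{equation}\label{Ptilde}
\tilde P_a=N(a)W_aR+\one_{[a,T]}R\in\mathcal L(X,\cE_a)
\end{equation}
satisfies $W\tilde P_a=U(T,a)W_aR+W\one_{[a,T]}R=WR=I$. For $\xi\in L^2(\Omega,\F_a;X)$, the control $v=\tilde P_aJ\xi$ is admissible and $Wv=J\xi$. So $\xi$ is reachable.

\medskip
\noindent\textbf{Step 5: Proof of (b).}
Assume that \eqref{C} fails, and take the vectors $y_j$ of Lemma \ref{lemy}. Choose unit vectors $d_j\in X$ with $\langle U(T,t_j)d_j,y_j\rangle=\|U(T,t_j)^*y_j\|$. For signs $\varepsilon_k=\pm1$, to be chosen below, define
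\[
\sigma(t)e=\varepsilon_k\lambda_1^{-1/2}\langle e,e_1\rangle\,U(t,t_k)d_k\qquad(t\in I_k,\ e\in Y),
\]
and $\sigma(T)=0$. Then $\|\sigma(t)\|_{\mathcal L^0_2}\le M$, and
\[
Z(T)=\sum_{k\ge0}\varepsilon_k\,\Delta_k\,U(T,t_k)d_k,\qquad\Delta_k=\beta_1^H(t_{k+1})-\beta_1^H(t_k).
\]
Take $n=1$ in the definition of $\eta_j$. For $k<j$, the variables $\Delta_k$ and $\eta_j$ are independent. Hence
\[
c_j=\E\big[\eta_j\langle Z(T),y_j\rangle\big]=\sum_{k\ge j}\varepsilon_kb_{jk},\qquad b_{jk}=\E[\eta_j\Delta_k]\,\langle U(T,t_k)d_k,y_j\rangle .
\]
We have $|b_{jk}|\le M\|y_j\|h_{k+1}^H$, so each series converges absolutely. By \eqref{innov}, $b_{jj}\ge c\,h_j^H\|U(T,t_j)^*y_j\|$, and therefore $\sum b_{jj}^2=\infty$.

We now choose the signs so that $|c_j|\ge b_{jj}$ for all $j$. Let $\Sigma_l$ be the set of sign sequences for which this holds for $j\le l$. It is closed in the compact space $\{-1,1\}^{\mathbb N}$. It is also nonempty: fix $\varepsilon_k=1$ for $k>l$, and for $j=l,l-1,\dots,0$ let $\varepsilon_j$ be the sign of $\sum_{k>j}\varepsilon_kb_{jk}$, with either sign if this sum vanishes. The sets $\Sigma_l$ decrease, so they have a common element. For this choice $\sum c_j^2=\infty$, and $\sigma$ does not depend on $f,g,r,\rho,\varphi$.

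Let $u\in\Uad$ and $x=x^u$, and let $\xi$ be $\F_a$-measurable with $a<T$. Put
\[
\vartheta=\xi-U(T,0)z_0+
\begin{cases}
g(T,\xi)&\text{if }r(T)=0,\\
g(T,x(T-r(T)))&\text{if }r(T)>0 .
\end{cases}
\]
In both cases $\vartheta$ is $\F_{a'}$-measurable for some $a'<T$. By \eqref{mild}, the event $\{x(T)=\xi\}$ is contained, up to a null set, in the event in \eqref{null} with $F=F_x$. Lemma \ref{lemzero} shows that it has probability zero.
\end{proof}

Parts (a) and (b) together give the following characterization.

\begin{corollary}\label{equiv}
Assume \Hyp1. The following statements are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{eq1} is exactly controllable for all data satisfying \Hyp2--\Hyp4.
\item[(ii)] For one choice of $f,g,r,\rho,\varphi$ satisfying these hypotheses, the system \eqref{eq1} is exactly controllable for every bounded measurable $\sigma$.
\item[(iii)] Condition \eqref{C} holds and $W$ is onto.
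\end{itemize}
The same equivalence holds for null controllability, with \eqref{C} alone in {\rm(iii)}.
\end{corollary}

In particular, if the linear equation is controllable for all bounded $\sigma$, then so are all its perturbations satisfying \Hyp2--\Hyp4. The next corollary shows that the obstruction in (b) also occurs for ordinary noise coefficients, such as constant ones.

\begin{corollary}\label{direction}
Assume \Hyp1--\Hyp4. Let $y\in\ker B^*$ satisfy $\|U(T,s)^*y-y\|\le C(T-s)^{H-1/2}$ for $0\le s\le T$. Suppose that $\sigma$ is continuous at $T$, and that $\lambda_n\langle\sigma(T)e_n,y\rangle\ne0$ for some $n$. Then $\PP(x^u(T)=x_1)=0$ for all $u\in\Uad$ and $x_1\in X$.
\end{corollary}

\begin{proof}
The assumptions on $y$ give $O_h(y)\le C_1h^H$. The function $\phi(s)=\sqrt{\lambda_n}\langle\sigma(s)e_n,U(T,s)^*y\rangle$ has a nonzero limit at $T$. Changing the sign of $y$ if necessary, we may assume that $\phi\ge c>0$ near $T$. With $y_j=y/(C_1h_j^H)$, inequality \eqref{innov} shows that $c_j$ is bounded below by a positive constant for large $j$. So Lemma \ref{lemzero} applies, and we conclude as at the end of Step 5.
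\end{proof}

\begin{remark}\label{rem}
(i) If $B$ has a bounded right inverse $B^+$, the control $u(t)=h^{-1}B^+U(t,T-h)z$ on $[T-h,T]$ satisfies $Wu=U(T,T-h)z$. So $\kappa(h)\le Ch^{-1/2}$, and \eqref{C} holds for every $H>\frac12$. If $\dim X<\infty$ and $B$ is not onto, testing \eqref{obs} with a nonzero $y\in\ker B^*$ gives $\kappa(h)\ge ch^{-3/2}$ for small $h$. Thus in finite dimension \eqref{C} means that $B$ is onto. Examples \ref{ex2} and \ref{ex3} show that this is no longer so in infinite dimension.

(ii) The assumptions on $A(t)$ in \Hyp1 enter the proof of Theorem \ref{main} only through \eqref{P}. When $W$ is onto, one can use \eqref{Ptilde} instead, and $U$ may be any evolution family.

(iii) Part (b) extends to adapted controls with $\int_0^T\|u\|^2dt<\infty$ almost surely. Indeed, stop $u$ when its energy reaches an integer $l$. The stopped control is admissible, and it defines the solution on the event $\{\int_0^T\|u\|^2dt<l\}$. These events exhaust $\Omega$.

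(iv) Part (a) uses only the adaptedness of the noise and formula \eqref{cov}. It therefore remains true if the $\beta_n^H$ are replaced by independent adapted centered processes with the same covariance, such as Rosenblatt processes.
\end{remark}

We end this section with the anticipating controls used in \cite{L1,BM}. For them a weaker growth condition is enough, and the usual contraction argument applies once the control is confined to a short final interval. Let $\mu(h)$ be the smallest norm of a right inverse $R_h\in\mathcal L(X,\cE_{T-h})$ of $W$, with $\mu(h)=\infty$ if there is none.

\begin{proposition}\label{antic}
Assume \Hyp1--\Hyp4 and $\liminf_{h\to0}h^{3/2}\mu(h)=0$. Then for every $\xi\in L^2(\Omega;X)$ there is $u\in L^2(\Omega;\cE)$, not necessarily admissible, with $x^u(T)=\xi$. This conclusion can fail if $h^{3/2}\mu(h)$ is only assumed to be bounded.
\end{proposition}

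\begin{proof}
Let $x^0$ be the solution with zero control. Choose $h$ such that
\[
q+2LMh+2LM^2\|B\|\,h^{3/2}\mu(h)<1 .
\]
We take $h$ so small that, on $[T-h,T]$, we have $r<\delta$ if $r(T)=0$, and $r\ge h$ if $r(T)>0$. Put $\xi'=J\xi$ in the first case, and $\xi'=\xi+g(T,x^0(T-r(T)))$ in the second. For $x\in S$ equal to $x^0$ on $[-\tau,T-h]$, let
\[
u(x)=R_h\Big(\xi'-U(T,0)z_0-Z(T)-\int_0^TU(T,s)F_x(s)\,ds\Big).
\]
The map $x\mapsto\Psi_{u(x)}(x)$ preserves this closed set of processes. For the distance $|\cdot|_0$, the neutral term, the drift and the control term have Lipschitz constants at most $q$, $2LMh$ and $M\|B\|h^{1/2}\mu(h)\cdot2LMh$. So there is a fixed point. It satisfies $x(T)+g(T,x(T-r(T)))=\xi'$, which gives $x(T)=\xi$ in both cases. The last assertion is proved in Example \ref{ex1}.
\end{proof}

\section{Illustrative Examples}

\begin{example}[Surjectivity of $W$ is not enough]\label{ex1}
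Let $X=\R^2$, $V=\R$ and
\[
A(t)=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad f(t,z)=\begin{pmatrix}-z_2\\0\end{pmatrix},
\]
with $g$, $r$, $\rho$, $\sigma$ and $\varphi$ equal to zero. The matrix is invertible and its semigroup is exponentially stable. For $y=(y_1,y_2)$ and $0<h\le T$,
\[
\int_{T-h}^T|B^*U(T,s)^*y|^2ds=\int_0^he^{-2t}(ty_1+y_2)^2dt\ge ch^3\|y\|^2 .
\]
So $W$ is onto and $\mu(h)\le Ch^{-3/2}$. All the hypotheses of \cite[Theorem 3.3]{L1} hold. However, the first component of the solution satisfies $z_1'=-z_1$ and $z_1(0)=0$, whatever the control. No control, adapted or not, reaches the target $(1,0)$.
\end{example}

\begin{example}[A neutral heat equation]\label{ex2}
Let $X=V=L^2(0,\pi)$ and $D=\mathrm H^2\cap\mathrm H_0^1(0,\pi)$, and let $G:X\to D$ be the inverse of $-\partial_\zeta^2$. We consider the following variant of the example in \cite{L1}, with Dirichlet boundary conditions:
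\begin{multline*}
d\big[x(t)+G\,g_1(t,x(t-\tau_1))\big]\\
=\big[\partial_\zeta^2x(t)+b(t,\zeta)x(t)+f_1(t,x(t-\tau_2))+m(\zeta)u(t)\big]dt+\sigma(t)\,dB^H(t).
\end{multline*}
Here $0<\tau_1\le\tau$ and $0\le\tau_2\le\tau$. The potential $b$ is continuous, and H\"older continuous in $t$ uniformly in $\zeta$. The functions $f_1,g_1:[0,T]\times\R\to\R$ are continuous and uniformly Lipschitz in the second variable, with arbitrary constants. Hypotheses \Hyp1--\Hyp3 hold with $A(t)=\partial_\zeta^2+b(t,\cdot)$, and we assume \Hyp4. Take
\[
m(\zeta)=|\zeta-\zeta_0|^\gamma,\qquad 0<\zeta_0<\pi,\quad\gamma\ge0 .
\]
We claim that, for small $h$,
\begin{equation}\label{heatcost}
c\,h^{-(1+\gamma)/2}\le\kappa(h)\le C\,h^{-(1+\gamma)/2}.
\end{equation}

Let $\bar b=\sup|b|$ and $\phi(t)=U(T,T-t)^*y$. Then $\partial_t\phi=\partial_\zeta^2\phi+b(T-t,\cdot)\phi$ and $\phi(0)=y$. The function $E(t)=e^{-2\bar bt}\|\phi(t)\|^2$ satisfies $E'\le-2e^{-2\bar bt}\|\partial_\zeta\phi\|^2$. For $z\in\mathrm H_0^1$ we have $\|z\|_\infty^2\le\|z\|\|z'\|$. Splitting $(0,\pi)$ at $|\zeta-\zeta_0|=\varepsilon$, we get $\|z\|^2\le\varepsilon^{-2\gamma}\|mz\|^2+2\varepsilon\|z\|\|z'\|$, and hence
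\[
\|z\|^2\le2\varepsilon^{-2\gamma}\|mz\|^2+4\varepsilon^2\|z'\|^2 .
\]
With $z=\phi(t)$ and $\varepsilon^2=t/(2+2\gamma)$, this becomes
\[
(1+\gamma)t^\gamma\|\phi\|^2\le C\|m\phi\|^2+2t^{1+\gamma}\|\partial_\zeta\phi\|^2 .
\]
Therefore $(t^{1+\gamma}E)'\le C\|m\phi\|^2$. Integration over $(0,h)$ gives the upper bound in \eqref{heatcost}.

For the lower bound, let $\chi\ge0$ be smooth and compactly supported, with $\|\chi\|_{L^2(\R)}=1$. Take $y(\zeta)=h^{-1/4}\chi((\zeta-\zeta_0)/\sqrt h)$, which belongs to $D$ for small $h$. Let $S_0(t)$ be the Dirichlet heat semigroup, and let $p_t$ be the heat kernel on $\R$. By the maximum principle,
\[
0\le e^{-\bar bt}S_0(t)y\le\phi(t)\le e^{\bar bt}\,p_t*y .
\]
By scaling, the last inequality gives $\|m\phi(t)\|\le Ch^{\gamma/2}$ for $t\le h$. By the spectral theorem and Jensen's inequality, $\langle S_0(h)y,y\rangle\ge e^{-h\|y'\|^2}=e^{-\|\chi'\|^2}$, so $\|\phi(h)\|\ge c$. Inserting these bounds in \eqref{obs} completes the proof of \eqref{heatcost}.

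Thus \eqref{C} holds if and only if
\[
\gamma<2H-1 .
\]
In this range, every $x_1\in\mathrm H^2\cap\mathrm H_0^1$ is reachable for every bounded $\sigma$, although $W$ is not onto. For $\gamma\ge2H-1$, there is a bounded $\sigma$ for which each deterministic target is hit with probability zero.

Suppose instead that $m$ is the indicator of a subinterval $\omega$. By Duhamel's formula, $\|\phi(t)-y\|\le Ct$ for $y\in D$. So Corollary \ref{direction} applies to every smooth $y$ with compact support in $(0,\pi)\setminus\overline\omega$. For $\sigma$ continuous at $T$, a deterministic target can then be hit with positive probability only if all the functions $\lambda_n\sigma(T)e_n$ vanish outside $\omega$.
\end{example}

\begin{example}[A transport equation]\label{ex3}
Let $X=V=L^2(\R)$ and $A(t)=\partial_\zeta$ with $D=\mathrm H^1(\R)$. Let $B$ be the multiplication by $m(\zeta)=\min\{1,|\zeta|^\gamma\}$ with $\gamma>0$, so that $B$ is not onto. The operators $U(t,s)$ are translations, and
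\[
\int_{T-h}^T\|B^*U(T,s)^*y\|^2ds=\int_\R y(\zeta)^2\int_0^hm(\zeta+t)^2dt\,d\zeta .
\]
The inner integral is smallest at $\zeta=-h/2$. Hence, for $h\le\min\{2,T\}$,
\[
\kappa(h)^2=\mu(h)^2=(1+2\gamma)\,4^\gamma\,h^{-1-2\gamma}.
\]
In particular $W$ is onto for every $\gamma$. By Corollary \ref{equiv}, the system \eqref{eq1} is exactly controllable by adapted controls, for all data satisfying \Hyp2--\Hyp4, if and only if
\[
\gamma<H-\tfrac12 .
\]
For $H-\frac12\le\gamma<1$, the two classes of controls behave in opposite ways. Anticipating controls reach every target, by Proposition \ref{antic}. With the noise coefficient of Theorem \ref{main}(b), adapted controls miss each deterministic target almost surely.
\end{example}

\begin{thebibliography}{99}

\bibitem{Ah} H. M. Ahmed, \emph{Controllability of impulsive neutral stochastic differential equations with fractional Brownian motion}, IMA J. Math. Control Inform. 32 (2015), 781--794.

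\bibitem{BZ} S. Biagini and G. \v{Z}itkovi\'c, \emph{Representation of random variables as Lebesgue integrals}, arXiv:2209.08629.

\bibitem{BHL} B. Boufoussi, S. Hajji and E. Lakhel, \emph{Time-dependent neutral stochastic functional differential equation driven by a fractional Brownian motion in a Hilbert space}, arXiv:1401.2555.

\bibitem{BM} B. Boufoussi and S. Mouchtabih, \emph{Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion with Hurst parameter lesser than $1/2$}, arXiv:1809.09482.

\bibitem{Do} R. G. Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc. 17 (1966), 413--415.

\bibitem{L1} E. Lakhel, \emph{Controllability of time-dependent neutral stochastic functional differential equations driven by a fractional Brownian motion}, arXiv:1503.09161.

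\bibitem{L2} E. Lakhel, \emph{Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion}, Stoch. Anal. Appl. 34 (2016), 427--440.

\bibitem{L3} E. Lakhel, \emph{Controllability of fractional stochastic neutral functional differential equations driven by fractional Brownian motion with infinite delay}, arXiv:1604.04079.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, \emph{Single input controllability of a simplified fluid-structure interaction model}, ESAIM Control Optim. Calc. Var. 19 (2013), 20--42.

\bibitem{LW} Q. L\"u and Y. Wang, \emph{Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations}, arXiv:2611.35354.

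\bibitem{LYZ} Q. L\"u, J. Yong and X. Zhang, \emph{Representation of It\^o integrals by Lebesgue/Bochner integrals}, J. Eur. Math. Soc. 14 (2012), 1795--1823.

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, Berlin, 2006.

\bibitem{Pa} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, New York, 1983.

\bibitem{POP} M. Pierri, D. O'Regan and A. Prokopczyk, \emph{On recent developments treating the exact controllability of abstract control problems}, Electron. J. Differential Equations 2016, No. 160, 1--9.

\bibitem{Tr} R. Triggiani, \emph{A note on the lack of exact controllability for mild solutions in Banach spaces}, SIAM J. Control Optim. 15 (1977), 407--411.

\bibitem{WYYY} Y. Wang, D. Yang, J. Yong and Z. Yu, \emph{Exact controllability of linear stochastic differential equations and related problems}, arXiv:1603.07789.

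\end{thebibliography}

\end{document}
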